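# Bound-Constrained Mass Optimal Transport: Pressure, Intrinsic Distance and Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic optimal transport between two prescribed densities on the flat torus, when the density may not exceed a time-independent bound $\kappa(x)$. If $\kappa$ is measurable and lies between two positive constants, the dual problem has a bounded solution, and the pressure is at most the kinetic energy per unit mass. It follows that, for every bounded measurable $\kappa\ge0$, the hard constraint has the same optimal cost as an explicit soft one. The squared constrained distance is also within a factor two of a static traffic cost, which gives a necessary and sufficient condition for an optimal flow to exist. If $\kappa$ is positive and Lipschitz, the velocity and pressure are bounded and there is a Lipschitz potential, up to both end times and with no regularity of the prescribed densities. In that case the Lagrangian of Kerrache and Nakauchi has a saddle point, and their single-loop algorithm converges weakly under their step-size conditions, without regularization. A planar bound with one point of discontinuity can make the velocity unbounded and leave no saddle point.

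## 1 Introduction

Optimal transport produces a motion from one distribution of mass to another and measures how far apart they are. Kerrache and Nakauchi [1] adapted both uses to situations in which the intermediate states are restricted, by adding a convex constraint to the formulation of Benamou and Brenier [2]. Their first example is a density bound that varies in space, as for a crowd passing through a narrow exit.

Their work leaves three questions. When do constrained optimal flows exist, and how regular are they? What distance does the constraint induce? Do the algorithms converge for the transport problem itself? The convergence theorems of [1] assume uniform convexity, which transport lacks, and a saddle point, whose existence is left open.

This paper treats these questions for time-independent bounds. It starts from Bernoulli's law $\partial_t\phi+|v|^2/2=p$, where $v=\nabla\phi$ is the velocity and the pressure $p$ is the multiplier of the constraint. Where the bound is inactive, $\partial_t\phi\le0$. Where it is active, $\nabla\cdot(\kappa\nabla\phi)=0$, and $\partial_t\phi$ formally solves the same equation. The maximum principle therefore suggests that $p\le|v|^2/2$, however rough $\kappa$ is. We prove this by comparing the flow with itself at two instants. The same comparison in moving frames gives the regularity theorem.

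Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 gives a counterexample, and Section 6 concludes. The proofs of the results of Section 4 form the supporting material.

## 2 Related Work

Congested dynamic transport was formulated in [3], and existence under path constraints is studied in [4] for unbalanced transport. Gladbach and Kopfer [5] consider measurable, space-dependent bounds. They prove compactness, write down the dual problem and its optimality system, and compute membrane and homogenization limits.

The closest regularity results concern mean field games with a constant bound and a terminal cost. Cardaliaguet, Mészáros and Santambrogio [6] obtain a pressure in $L^2_{\rm loc}BV$ for smooth data. Lavenant and Santambrogio [7] obtain a bounded pressure and a locally Hölder potential. They allow convex domains and running costs in $W^{1,q}$, $q>d$, which our regularity theorem does not.

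A constant bound is preserved by free displacement interpolation [8]. A variable bound is not, and it puts a source quadratic in the unknown velocity into the pressure equation. With both densities prescribed, there is also no terminal condition to control $\nabla\phi$. Gradient estimates for such two-endpoint problems are known with an entropy penalty and regular positive densities [9].

The soft problem below has a concave mobility in the sense of [10], and the static problem uses the traffic intensity of [11]. Their comparison uses the temporally repeated flows of Ford and Fulkerson [12]. It is a continuum relative of the "congestion plus dilation" theorem for packet routing [13]. Convergence of the unconstrained Benamou–Brenier algorithm is treated in [14], [15].

Several tools are borrowed. Doubling of variables is due to Kruzhkov, and was used in time alone by Otto [16]. Truncated directional derivatives serve as subsolutions in [17]. Optimality along individual paths follows [18], [6]. We also use an orthogonality argument from [19] and the level-set method of De Giorgi and Stampacchia [20].

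## 3 Problem Statement

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $Q=(0,1)\times\mathbb T$. The bound $\kappa\ge0$ is a bounded measurable function on $\mathbb T$. The densities $0\le\rho_0,\rho_1\le\kappa$ have the same mass $M$, with $0<M<\int\kappa$. We also allow a bounded running cost $U(x)$, normalized so that $U\le0$. Pure transport is the case $U=0$.

A *flow* is a pair $0\le\rho\in L^\infty(Q)$, $m\in L^2(Q)^d$ such that
$$\iint\rho\,\partial_t\psi+m\cdot\nabla\psi=-G(\psi),\qquad G(\psi)=\int\rho_0\psi(0)-\rho_1\psi(1),$$
for all $\psi\in H^1(Q)$. It is *feasible* if $\rho\le\kappa$. Write $v=m/\rho$ and $\sigma=\kappa-\rho$. The problem is
$$\mathcal A_*=\inf_{\rm feasible}\mathcal A(\rho,m),\qquad \mathcal A=\iint\frac{|m|^2}{2\rho}+U\rho. \tag{1}$$
By weak compactness and convexity, the infimum is attained whenever it is finite. Define
$$\mathcal H\psi=\partial_t\psi+\tfrac12|\nabla\psi|^2-U,\qquad J(\psi)=G(\psi)+\iint\kappa(\mathcal H\psi)_+ .$$
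The functional $J$ is convex and continuous on $H^1(Q)$, and Fenchel–Rockafellar duality gives $\inf J=-\mathcal A_*$. For every feasible flow of finite action, expanding the square gives
$$J(\psi)+\mathcal A(\rho,m)=\iint\sigma(\mathcal H\psi)_++\rho(\mathcal H\psi)_-+\tfrac12\rho|\nabla\psi-v|^2. \tag{2}$$

Let $D=(\partial_t,\nabla)$ and $\mu=(\rho,m)$. The Lagrangian of [1] is
$$\mathcal L(\phi,q,\mu)=F(q)+G(\phi)-I(\mu)+\langle\mu,D\phi-q\rangle,$$
with $\phi\in H^1(Q)/\mathbb R$ and $q=(q_0,q'),\ \mu\in L^2(Q)^{1+d}$. Here $F$ is the indicator of $K=\{q_0+|q'|^2/2\le0\}$, and $I(\mu)$ equals $\iint U\rho$ if $\rho\le\kappa$ and $+\infty$ otherwise. Its saddle points are the triples for which $\mu$ is a feasible flow and, for some $p\ge0$,
$$q=D\phi-(p+U,0)\in K,\quad m=\rho\nabla\phi,\quad \rho(\mathcal H\phi-p)=0,\quad \sigma p=0. \tag{3}$$
By (2), $\mu$ is then optimal and $\phi$ minimizes $J$.

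## 4 Main Results

Constants $C,c>0$ depend only on $d$ and on the number $\Lambda$ in the assumption
$$\Lambda^{-1}\le\kappa\le\Lambda,\qquad-\Lambda\le U\le0. \tag{4}$$

**Theorem 1 (Bernoulli inequality).** *Assume (4), with $\kappa$ and $U$ measurable. Then optimal flows exist. There are $p\in L^1(Q)$ and a function $\phi$, nonincreasing in $t$, with $|\phi|\le C$ and $\nabla\phi\in L^2(Q)$, such that $\mathcal H\phi\le p$ in distributions and*
$$\mathcal A_*=\int\rho_1\phi(1^-)-\rho_0\phi(0^+)-\iint\kappa p. \tag{5}$$
*Every optimal flow satisfies $m=\rho\nabla\phi$ and $\sigma p=0$, and*
$$0\le p\le\tfrac12|\nabla\phi|^2-U. \tag{6}$$

*Proof.* See Section S3.1.

For $U=0$, the intrinsic distance $d_\kappa$ is defined by $d_\kappa^2=2\mathcal A_*$. Let $\Pi$ be a measure on rectifiable curves whose initial and final points have distributions $\rho_0$ and $\rho_1$. Its traffic intensity is given by $\int f\,di_\Pi=\int(\int_\gamma f\,ds)\,d\Pi$. Put
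$$\mathcal S=\inf_\Pi\left[\int{\rm length}(\gamma)^2\,d\Pi+\int\frac{i_\Pi^2}{\kappa}\right],$$
where the last term is infinite unless $i_\Pi\ll\kappa\,dx$. This problem has neither a time variable nor a density ceiling.

**Theorem 2 (Intrinsic distance).** *Let $U=0$ and let $\kappa\ge0$ be bounded and measurable. Then*
$$d_\kappa^2=\inf_{\text{all flows}}\iint\frac{|m|^2}{\min(\rho,\kappa)},\qquad \tfrac12\mathcal S\le d_\kappa^2\le2\mathcal S. \tag{7}$$
*In particular, an optimal flow of finite action exists if and only if $\mathcal S<\infty$.*

*Proof.* See Section S3.2.

Since $\kappa$ may vanish, Theorem 2 covers obstacles and, after rescaling, arbitrary bounded domains.

**Theorem 3 (Regularity).** *Assume (4), and let $\kappa$ and $U$ be $\Lambda$-Lipschitz. Then $J$ has a minimizer $\phi$ that is $C$-Lipschitz on $[0,1]\times\mathbb T$. The pressure $(\mathcal H\phi)_+$ is at most $C$, and every optimal flow satisfies $|m|\le C\rho$.*

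*Proof.* See Section S3.3.

The constant does not depend on $\rho_0$ or $\rho_1$, which may vanish or saturate the bound on arbitrary measurable sets.

We next consider Algorithm 4 of [1], the single-loop method treated in Theorem 3 there. Given $r,s,\tau_r,\tau_s>0$ and a state $(z,y,\nu,\eta)$ of $L^2$ fields, one iteration computes
$$\mu=\arg\min\ I(\mu)+s\big|\mu-\tfrac12(\nu+\eta+(z-y)/s)\big|^2,$$
$$\phi=\arg\min\ G(\phi)+\langle\nu,D\phi\rangle+\tfrac r2|D\phi-z|^2,\qquad q={\rm proj}_K(y+\eta/r).$$
With $X=D\phi-z$, $X'=y-q$, $Y=\mu-\nu$ and $Y'=\mu-\eta$, the next state is
$$\big(z-\tau_r(Y-rX),\ \ y-\tau_r(rX'-Y'),\ \ \nu+\tau_s(X+sY),\ \ \eta+\tau_s(X'+sY')\big).$$

**Theorem 4 (Convergence of the algorithm).** *Under the assumptions of Theorem 3, $\mathcal L$ has a saddle point. Suppose that the step-size conditions of [1] hold:*
$$\min\{2s-\tau_r-\tau_ss^2,\ 2r-\tau_rr^2-\tau_s\}>|\tau_rr-\tau_ss|. \tag{8}$$
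*Then, from any initial state, $(\phi^n,q^n,\mu^n)$ converges weakly to a saddle point. In particular, $\mu^n$ converges weakly in $L^2$ to an optimal flow.*

*Proof.* See Section S3.4.

Theorems 3 and 4 also hold on a cube with no-flux boundary, the other setting used in [1]. Reflect the data evenly to obtain a torus. Symmetrization does not increase $\mathcal A$, so optimal flows reflect to optimal flows, and the pointwise relations (3) restrict to the cube.

## 5 A Transport Problem with a Discontinuous Bound

The assumptions of Theorem 1 do not suffice for Theorems 3 and 4. The example uses a homogeneous singular solution of the kind studied in [21].

**Proposition 1.** *For $d=2$ and $U=0$, there are densities and a bound satisfying (4), smooth except at one point, such that every optimal flow has unbounded velocity and $\mathcal L$ has no saddle point.*

*Proof.* Let $N=x_1^4-x_1^2x_2^2+x_2^4$ and $\psi_0=x_1N^{-1/8}=|x|^{1/2}g(\theta)$. Then
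$$\partial_1\psi_0=N^{-9/8}\big(\tfrac12x_1^4-\tfrac34x_1^2x_2^2+x_2^4\big)>0,$$
$$\partial_\theta\psi_0=-x_2N^{-9/8}\big(\tfrac14x_1^4-\tfrac14x_1^2x_2^2+x_2^4\big).$$
The only zeros of $g'$ are the simple zeros $0$ and $\pi$, where $g''+g/4$ also vanishes. Hence $-(g''+g/4)/g'$ is smooth and odd. It is therefore the derivative of a periodic function $\log\kappa_0(\theta)$ with $\kappa_0(\pm\pi/2)=1$. We get $\nabla\cdot(\kappa_0\nabla\psi_0)=0$, also across the origin, because the flux is $O(|x|^{-1/2})$.

For $|x_1|\le1/2$ put $\psi=\chi(x_2)\psi_0+(1-\chi(x_2))x_1$, where $\chi$ is a cutoff supported in $(-1,1)$ and equal to one near zero. There $\partial_1\psi\ge2c_0$ for some $c_0\in(0,1)$. Extend $\psi$ smoothly and oddly in $x_1$, keeping $\partial_1\psi\ge c_0$, so that $\psi=c_0x_1\pm{\rm const}$ for $\pm x_1\ge1$ and $\psi$ is independent of $x_2$ for $|x_2|\ge1$. Adding a nonnegative bump to $\partial_1\psi$ makes the constant independent of $x_2$.

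Solve $\nabla\cdot(\kappa\nabla\psi)=0$ for $\kappa$ along gradient lines, with $\kappa=1$ on $\{x_1=0\}$ and $\kappa=\kappa_0$ near the origin. The result is even in $x_1$, smooth off the origin, and independent of $x_i$ for $|x_i|\ge1$. It lies between two positive constants. Set
$$\rho=\kappa\,1_{\{|x_1-c_0t|<2\}},\qquad m=\rho\nabla\psi,\qquad\phi=\psi-c_0^2t/2 .$$
For $|x_1|>3$, let $\psi$ instead return to zero with slope at most $c_0$. Everything now descends to a large torus, which we rescale.

The right side of (2) vanishes, so the flow is optimal and $\phi$ minimizes $J$. Near the origin $\mathcal H\phi>0$, so every optimal flow has $\rho=\kappa$ and $|v|\asymp|x|^{-1/2}$ there. At a saddle point, (2) and (3) would give $q'=\nabla\psi$ near the origin. Then $-q_0\ge|\nabla\psi|^2/2\asymp|x|^{-1}$, which is not square integrable. ∎

## 6 Conclusion

For bounded, time-independent density bounds, existence and the size of the intrinsic distance reduce to a static problem. For positive Lipschitz bounds on a torus or a cube, the regularity needed by the saddle point method holds for all admissible data, and one discontinuity can destroy it. Regularity for merely Hölder bounds is not settled here. Time-dependent bounds, constraints on the momentum, and the other algorithms of [1] are also not treated.

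# Supporting Material

## S1 Introduction

We list the standard facts that are used and then prove Theorems 1–4. The subscript "loc" refers to compact subintervals of $(0,1)$.

## S2 Standard Results

**Superposition** [22, Theorem 8.2.1]. For a flow of finite action there is a measure $\Pi$ on $H^1$ curves with time marginals $\rho(t)$, concentrated on solutions of $\dot\gamma=v(t,\gamma)$. The marginals are bounded, so convergence in $L^1(Q)$ implies convergence along curves in $L^1(\Pi\otimes dt)$. By approximation, $H^1(Q)$ functions obey the chain rule along almost every curve. Both facts persist for the curves $\gamma+\xi$, with $\xi(t)$ smooth and fixed.

**Sobolev and Stampacchia estimates** [20]. If $u\in H^1(\mathbb T)$ and $A=|\{u>0\}|\le1/2$, then
$$\int u_+\le CA^{1/2+1/d}\|\nabla u_+\|_2. \tag{9}$$
If moreover $\int_{u>k}|\nabla u|^2\le\int_{u>k}f^2$ for all $k>0$, then
$$u\le C\|f\|_{2d}\,A^{1/(2d)}. \tag{10}$$
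If $\kappa$ is smooth and positive, $u\in L^1$, and $\nabla\cdot(\kappa\nabla u)$ is a measure, then its total variation controls $\|\nabla u\|_1$.

**BV functions** [23]. Their difference quotients converge in measure to the absolutely continuous part of the derivative. These parts agree almost everywhere on any set where two BV functions agree.

**Monotone operators** [24]. The graph of a maximal monotone operator is sequentially weak–strong closed. By Opial's lemma, a sequence converges weakly if its distance to each point of a nonempty set is nonincreasing and all its weak cluster points lie in that set.

## S3 Proofs

### S3.1 Proof of Theorem 1

**Step 1: a limit potential.** Let $\theta=M/\int\kappa$ and $0<\tau\le1/2$. On $[0,\tau]$ take
$$\tilde\rho=\rho_0+(t/\tau)^2(\theta\kappa-\rho_0),\qquad\tilde m=2t\tau^{-2}\nabla\Delta^{-1}(\rho_0-\theta\kappa).$$
Stay at $\theta\kappa$ on $[\tau,1-\tau]$ and reach $\rho_1$ symmetrically. On $[0,\tau]$ we have $\tilde\rho\ge(t/\tau)^2\theta\kappa$, and $\|\rho_i-\theta\kappa\|_2^2\le C\theta$. So this feasible flow has action at most $C/\tau$. In particular $|\mathcal A_*|\le C$.

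Let $\psi_n$ be a smooth minimizing sequence for $J$. Identity (2) for these flows bounds $\mathcal H\psi_n$ in $L^1_{\rm loc}$ and $\nabla\psi_n$ in $L^2_{\rm loc}$. After subtracting constants and taking a subsequence and convex combinations, we have
$$\psi_n\to\phi\ \text{ in }L^1_{\rm loc},\qquad\nabla\psi_n\to\nabla\phi\ \text{ strongly in }L^2_{\rm loc},$$
with $\phi\in BV_{\rm loc}\cap L^2_{\rm loc}$. Fix any optimal flow. By (2), $m=\rho\nabla\phi$ and $\sigma(\mathcal H\psi_n)_+\to0$ in $L^1$.

**Step 2: doubling the time variable.** Fix $a\in\mathbb R^d$, a Lipschitz function $V\ge U$ on $\mathbb T$, a function $0\le\zeta\in C_c^\infty(Q)$, and a small $\varepsilon>0$. Let $\beta\in C^1$ be nondecreasing and vanish exactly on $(-\infty,0]$, with $\beta$ and $\beta'$ bounded. For $0<r_1<r_2<1$ write
$$f_i=f(t+\varepsilon r_i,\,x+\varepsilon r_ia),\qquad\bar f=\tfrac12(f_1+f_2),$$
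$$W=\frac{\phi_2-\phi_1}{\varepsilon}-\int_{r_1}^{r_2}\Big(\tfrac12|a|^2+V(x+\varepsilon r'a)\Big)dr'.$$
The continuity equation gives $\partial_{r_i}\sigma_i=\varepsilon\nabla\cdot j_i$, where $j=m+\sigma a$. First form $W$ with $\psi_n$ in place of $\phi$. Then
$$\partial_{r_2}\!\int\sigma_2\beta(W)\zeta\,dx-\partial_{r_1}\!\int\sigma_1\beta(W)\zeta\,dx$$
$$\le\int\beta'(W)\zeta\sum_i\sigma_i\big(\mathcal H\psi_n-\tfrac12|\nabla\psi_n-a|^2\big)_i\,dx-\varepsilon\int(j_2-j_1)\cdot\nabla(\beta(W)\zeta)\,dx .$$
Integrate in $(t,r_1,r_2)$. Since $W=0$ when $r_1=r_2$, the left side becomes the sum of two nonnegative terms. We keep the one from $r_1=0$,
$$\mathcal R=\int_0^1\!\!\iint\sigma\,\beta(W|_{r_1=0})\,\zeta\,dx\,dt\,dr_2 .$$
Step 1 allows us to let $n\to\infty$. To write the result, put
$$y_i=\frac{\nabla\phi_i-a}{\varepsilon},\qquad Y=y_2-y_1,\qquad X=\sigma_2y_2-\sigma_1y_1,$$
$$\alpha=\frac{\kappa_2-\kappa_1}{\varepsilon}\,\overline{\nabla\phi},\qquad\omega=\int_{r_1}^{r_2}\nabla V(x+\varepsilon r'a)\,dr'.$$
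Then $\nabla W=Y-\omega$ and $j_2-j_1=\varepsilon(\bar\kappa Y+\alpha-X)$. With integrals over $(t,x,r_1,r_2)$, we obtain
$$\frac{\mathcal R}{\varepsilon^2}+\int\beta'(W)\zeta\big[\mathcal Q+\alpha\cdot(Y-\omega)-(\bar\kappa Y-X)\cdot\omega\big]+\int\beta(W)(\bar\kappa Y+\alpha-X)\cdot\nabla\zeta\le0, \tag{11}$$
where
$$\mathcal Q=\tfrac12\sum_i\sigma_i|y_i|^2+(\bar\kappa Y-X)\cdot Y=\bar\rho|Y|^2+\tfrac12\sigma_2|y_1|^2+\tfrac12\sigma_1|y_2|^2 .$$
This form is coercive even in vacuum, because either $\bar\rho\ge1/(4\Lambda)$ or both $\sigma_i\ge1/(2\Lambda)$. Using also $X=(\sigma_1+\sigma_2)Y+\sigma_2y_1-\sigma_1y_2$, we get
$$|Y|^2\le C\mathcal Q,\qquad|X|^2\le C(\sigma_1+\sigma_2)\mathcal Q. \tag{12}$$

**Step 3: monotonicity.** Take $a=0$, $V=0$ and $\zeta=\zeta(t)$, so that $\alpha=\omega=0$. By (11) and (12), $\beta(W)$ is independent of $x$ where $\zeta>0$, and $\mathcal R=0$. Since $\int\sigma\,dx>0$ at every time, $\phi$ is nonincreasing in $t$.

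Let $p$ be the positive part of the absolutely continuous part of $\mathcal H\phi$. Then $\mathcal H\phi\le p$, and (6) holds.

**Step 4: optimality conditions.** For $0\le\eta\in C_c^\infty(0,1)$, let $\Gamma_\eta(\psi)$ be the right side of (2) with the weight $\eta(t)$ inserted. The continuity equation gives
$$\Gamma_\eta(\psi)=\iint\eta\kappa(\mathcal H\psi)_++\eta'\rho\psi+\eta\rho(\tfrac12|v|^2+U).$$
Denote symmetric mollification in time by a superscript $\delta$. Since $\kappa$ and $U$ do not depend on time, Jensen's inequality gives
$$\iint\eta\kappa(\mathcal H\psi_n^\delta)_+\le\iint\eta^\delta\kappa(\mathcal H\psi_n)_+ .$$
We have $\Gamma_{\eta^\delta}(\psi_n)\to0$. Letting $n\to\infty$ and then $\delta\to0$ therefore yields $\Gamma_\eta(\phi^\delta)\to0$.

Also $(\mathcal H\phi^\delta)_+\to p$ in $L^1_{\rm loc}$, since it converges in measure and is at most $p^\delta$. Consequently $\sigma p=0$ and $\rho(\mathcal H\phi^\delta-p)\to0$ in $L^1_{\rm loc}$. By (6), $p\in L^1(Q)$.

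Let $\Pi$ represent the optimal flow. Apply the chain rule to $\phi^\delta$ and pass to the limit. For almost every $\gamma$, the function $\phi(t,\gamma(t))$ has an absolutely continuous representative $\varphi_\gamma$, with
$$\dot\varphi_\gamma=\tfrac12|\dot\gamma|^2+(p+U)(t,\gamma). \tag{13}$$
Let $\xi\in C_c^\infty((0,1);\mathbb R^d)$. Along $\gamma+\xi$, the derivative of $\phi^\delta$ is at most $\frac12|\dot\gamma+\dot\xi|^2+(\mathcal H\phi^\delta)_++U$. The two curves agree near their ends, so for almost every $\gamma$,
$$\int_0^1\tfrac12|\dot\gamma|^2+(p+U)(t,\gamma)\le\int_0^1\tfrac12|\dot\gamma+\dot\xi|^2+(p+U)(t,\gamma+\xi). \tag{14}$$

**Step 5: boundedness.** Let $N_k(t)=\int(\kappa-\rho/2)(\phi-k)_+$, which is comparable to $\int(\phi-k)_+$. From $\mathcal H\phi\le p$ and (13), in distributions,
$$N_k'\le\int_{\phi>k}\kappa\big(p+U-\tfrac12|\nabla\phi|^2\big)-\tfrac\rho2\big(p+U+\tfrac12|\nabla\phi|^2\big)\le-\tfrac12\int_{\phi>k}\kappa|\nabla\phi|^2 .$$
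The last inequality uses $U\le0$ where $p=0$. Where $p>0$, it uses $\rho=\kappa$ and (6).

Normalize $\phi$ so that zero is a median of $\phi(\frac12^+,\cdot)$. For $t>1/2$ and $k\ge0$, the quantity $A(t,k)=|\{\phi(t)>k\}|$ is at most $1/2$ and is nonincreasing in both variables. By (9), after time $t$ we have $N_k'\le-cN_k^2/A(t,k)^{1+2/d}$. Hence
$$A(t+\tau,k+h)\le\frac{C}{\tau h}A(t,k)^{1+2/d}.$$
Iterate with $\tau_j=2^{-j-3}$ and $h_j=C'2^{-j}$, where $C'$ is large. This gives $\phi\le C$ for $t>3/4$. The symmetry $(t,\phi,m)\mapsto(1-t,-\phi,-m)$ gives $\phi\ge-C$ for $t<1/4$. Since $\dot\varphi_\gamma\ge-\Lambda$, it follows from (13) that
$$|\varphi_\gamma|\le C,\qquad\int_0^1|\dot\gamma|^2\le C\quad\text{for almost every }\gamma. \tag{15}$$

Finally, truncate $\phi+\Lambda t$ above and below at a sufficiently large constant. This leaves $\phi$ unchanged on $\{\rho>0\}$. It preserves monotonicity, and it preserves $\mathcal H\phi\le p$ because $\mathcal H({\rm const}-\Lambda t)\le0$. Integrating $\mathcal H\phi\le p$ gives $\nabla\phi\in L^2(Q)$.

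At the end times, $\phi(t)$ converges in $L^1$ and $\rho(t)$ converges weakly-$*$ in $L^\infty$. Integrating (13) therefore gives (5). ∎

### S3.2 Proof of Theorem 2

Assume first (4). Take any flow and put $\hat\rho=\min(\rho,\kappa)$. The time mollifications of the potential of Theorem 1 satisfy $\partial_t\phi^\delta\le0$, so
$$\rho\,\partial_t\phi^\delta+m\cdot\nabla\phi^\delta\le\hat\rho\,\mathcal H\phi^\delta+\frac{|m|^2}{2\hat\rho}\le\kappa p^\delta+\frac{|m|^2}{2\hat\rho}.$$
Integrate, let $\delta\to0$, and use (5). We find $d_\kappa^2\le\iint|m|^2/\hat\rho$.

For general $\kappa$, apply this to $\kappa+1/n$. If $\iint|m|^2/\hat\rho$ is finite, the corresponding optimal flows have a weak cluster point that is feasible for $\kappa$. Lower semicontinuity gives the same bound. Feasible flows have $\hat\rho=\rho$, so the identity in (7) follows.

Let $\Pi$ represent an optimal flow. Then $i_\Pi=\int_0^1|m|\,dt$. By Cauchy–Schwarz and $\rho\le\kappa$, each term in the definition of $\mathcal S$ is at most $d_\kappa^2$. Thus $\mathcal S\le2d_\kappa^2$.

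Conversely, let $\Pi$ have finite static cost, and write $i_\Pi=u\kappa$ with $u$ finite and Borel. A particle whose curve has length $l>0$ departs at a time uniformly distributed in $[0,1/2]$. It travels at speed $2(l+u(x))$ and stops on arrival. The journey lasts at most $1/2$.

Let $\rho^{\rm mov}$ be the distribution of the travelling particles. For $f\ge0$ and every time,
$$\int f\,d\rho^{\rm mov}\le2\int\!\!\int_\gamma\frac{f}{2(l+u)}\,ds\,d\Pi\le\int f\kappa .$$
Thus $\rho\le\rho_0+\rho_1+\kappa$ and $\rho^{\rm mov}\le\min(\rho,\kappa)$. Jensen's inequality gives
$$\iint\frac{|m|^2}{\min(\rho,\kappa)}\le\iint\frac{|m|^2}{\rho^{\rm mov}}\le\int\!\!\int_\gamma2(l+u)\,ds\,d\Pi=2\int l^2d\Pi+2\int u^2\kappa .$$
The identity already proved yields $d_\kappa^2\le2\mathcal S$. ∎

### S3.3 Proof of Theorem 3

Keep the objects of Section S3.1 and write $v=\nabla\phi$. For $a\in\mathbb R^d$ define
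$$b_a=\big(p-\tfrac12|v-a|^2\big)_+,\qquad f_a=(a\cdot\nabla\kappa)v+\kappa\nabla U .$$
Then $p=\sup_{a\in\mathbb Q^d}b_a$. By (6),
$$\rho=\kappa\quad\text{and}\quad|a|\le2|v|+C\qquad\text{on }\{b_a>0\}. \tag{16}$$

**Lemma 1 (An elliptic inequality in each moving frame).** *For almost every $t$ and all $a\in\mathbb Q^d$, we have $b_a\in H^1(\mathbb T)$ and*
$$\int(\kappa\nabla b_a+f_a)\cdot\nabla\Theta\le0 \tag{17}$$
*whenever $0\le\Theta\in H^1$ vanishes on $\{b_a\le\delta\}$ for some $\delta>0$.*

*Proof.* Use (11) for the untruncated potential, with $V=U$, and put $r=r_2-r_1$. As $\varepsilon\to0$,
$$\alpha\to r(a\cdot\nabla\kappa)\nabla\phi,\qquad\omega\to r\nabla U\qquad\text{in }L^2_{\rm loc}.$$
Moreover $W_+\to rb_a$ in $L^1_{\rm loc}$. Indeed, it converges in measure by the BV property, and it is bounded by averages of translates of $p$.

Take $\zeta=\zeta(t)$ and let $\beta'$ increase to $1_{(0,\infty)}$. By (11) and (12), $1_{\{W>0\}}\mathcal Q$ is bounded in $L^1_{\rm loc}$, uniformly in $\varepsilon$. Hence $\nabla W_+\rightharpoonup r\nabla b_a$ in $L^2_{\rm loc}$.

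Now fix $\beta$ and a general $\zeta$. The functions $\beta(W)$ and $\beta'(W)$ converge boundedly in measure, and their limits vanish where $\sigma>0$. By (12), the terms of (11) that display $X$ tend to zero. Use $\mathcal Q\ge\bar\rho|Y|^2$ and weak lower semicontinuity for the quadratic term. The other terms converge, and we get
$$\iint(\kappa\nabla b_a+f_a)\cdot\nabla\big(\tilde\beta(b_a)\zeta\big)\le0,\qquad\tilde\beta(b)=\iint_{r_1<r_2}r\beta(rb)\,dr_1dr_2 .$$
The inequality thus holds at almost every time, and by density for all $0\le\zeta\in H^1\cap L^\infty$. For bounded $\Theta$, take $\zeta=\Theta/\tilde\beta(\max(b_a,\delta))$. Truncation gives the general case. ∎

**Lemma 2 (An estimate localized in velocity).** *Let $A\subset\{|a|\le R\}$ be a coordinate box with rational vertices, and let $B_A=\max_{a\in A}b_a$. For almost every $t$ and all $\tau>0$, we have $\min(B_A,\tau)\in H^1$ and*
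$$\int\zeta^2|\nabla\min(B_A,\tau)|^2\le C\int_{B_A>0}\zeta^2\big(1+(R^2+\tau)|v|^2\big)+\tau^2|\nabla\zeta|^2 \tag{18}$$
*for every $\zeta\in H^1\cap L^\infty$ such that $B_A\le\tau$ on $\{\nabla\zeta\ne0\}$.*

*Proof.* Let $\pi$ be the projection of $v$ on $A$, so that $B=B_A=(p-|v-\pi|^2/2)_+$. Fix $\delta>0$ and divide $A$ into cubes of rational side $h$, with $(d+1)h^2\le\delta$. Let $\mathcal G$ be the set of vertices and $B_h=\max_{\mathcal G}b_a$. Then $B-dh^2\le B_h\le B$.

On $\{B_h\ge h^2\}$ we have $B=B_h+\frac12{\rm dist}(\pi,\mathcal G)^2$. On the same set, for each grid interval $[k,k+h]$ in direction $i$, the numbers
$$v_i\qquad\text{and}\qquad k+\frac h2+\frac1h\Big(\max_{a\in\mathcal G,\,a_i>k}b_a-\max_{a\in\mathcal G,\,a_i\le k}b_a\Big)$$
have the same projection on $[k,k+h]$. Summing over $k$ expresses $\pi_i$ as a Lipschitz function of finitely many $b_a$. Thus $(B-\delta)_+\in H^1$, and $\pi$ agrees on $\{B>\delta\}$ with an $A$-valued $H^1$ function.

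Let $\theta_a$ be the multilinear hat functions of the grid, so that $\sum\theta_a(\pi)=1$ and $\sum\theta_a(\pi)a=\pi$. If $\theta_a(\pi)>0$, then for each $i$ either $v_i=\pi_i$ or $a_i=\pi_i$. Where also $B>\delta$, it follows that
$$b_a=B-\tfrac12|a-\pi|^2>h^2,\qquad\nabla b_a=\nabla B+\sum_i(a_i-\pi_i)\nabla\pi_i .$$
Let $0\le\Theta\in H^1\cap L^\infty$ vanish on $\{B\le\delta\}$. Test (17) with $\theta_a(\pi)\Theta$ and sum over $a\in\mathcal G$:
$$\int(\kappa\nabla B+f_\pi)\cdot\nabla\Theta\le-\int\Theta\sum_i\big(\kappa|\nabla\pi_i|^2+\partial_i\kappa\;v\cdot\nabla\pi_i\big)\le C\int|v|^2\Theta .$$
Take $\Theta=\zeta^2\min((B-\delta)_+,\tau)$. Use $|f_\pi|\le C(1+R|v|)$ and Young's inequality, and let $\delta\to0$. The choice $\zeta=1$ gives membership in $H^1$, and general $\zeta$ gives (18). ∎

Until Step 5 below, assume that $\kappa$ and $U$ are smooth and that $\rho_0,\rho_1>0$. The constants $C$ will not depend on these extra assumptions.

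**Lemma 3 (Equation of motion).** *We have $p\in L^1(0,1;W^{1,1})$. For almost every $\gamma$, $\dot\gamma\in W^{1,1}(0,1)$ and $\ddot\gamma=\nabla(p+U)(t,\gamma)$.*

*Proof.* Fix a time at which $t\mapsto\rho(t)\in H^{-1}$ has derivative $-\nabla\cdot m$. If $0\le\Theta\in H^1$ vanishes off $\{\rho(t)=\kappa\}$, then $t'\mapsto\int\rho(t')\Theta$ is maximal at $t$. Hence $\int\kappa v\cdot\nabla\Theta=0$, and by linearity the sign condition can be dropped.

Apply this to $(a\cdot\nabla\log\kappa)\Theta$. For bounded test functions, (16) and (17) then give
$$\int\kappa\nabla b_a\cdot\nabla\Theta\le\int f\Theta,\qquad f=C_{\kappa,U}\,\rho(1+|v|^2).$$
Take $\Theta=\zeta\beta(b_a)$, where the nondecreasing functions $\beta$ vanish near zero and increase to $1_{(0,\infty)}$. This yields $-\nabla\cdot(\kappa\nabla b_a)\le f$ on $\mathbb T$. The inequality passes to finite maxima and monotone limits, hence to $p$. So $\nabla\cdot(\kappa\nabla p)$ has total variation at most $2\|f\|_1$, which proves the first assertion.

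Now replace $\xi$ by $h\xi$ in (14). The difference quotients of $p+U$ converge in $L^1(Q)$. Letting $h\to0^\pm$ gives $\int\dot\gamma\cdot\dot\xi+\nabla(p+U)(t,\gamma)\cdot\xi=0$ for almost every $\gamma$. A countable dense family of $\xi$ completes the proof. ∎

**Step 1: moments of the velocity.** Reparametrizing time preserves feasibility. The first variation shows that $\int\rho(|v|^2/2-U)\,dx$ is constant in time. Hence
$$\mathcal E(R)=\operatorname*{ess\,sup}_t\int_{|v|>R}\rho|v|^2\le C .$$
For large $R$, cover $\{R\le|a|\le2R\}$ by a bounded number of rational boxes contained in $\{R/2\le|a|\le3R\}$. For each of them, (16) gives $|v|>R/8$ on $\{B_A>0\}$, so $|\{B_A>0\}|\le CR^{-2}\mathcal E(R/8)$. Where $v\in A$ and $|v|\le2R$, we have $p=B_A<3R^2$. Lemma 2 with $\zeta=1$ and $\tau=3R^2$, followed by Cauchy–Schwarz, gives
$$\int_{R\le|v|\le2R}\rho\,|\nabla(p+U)|\le C\mathcal E(R/8)\qquad\text{for almost every }t .$$

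Given $t$, choose an interval containing it of length $C/R^2$. By (15), almost every curve has speed at most $R$ somewhere in that interval. If $|\dot\gamma(t)|>2R$, the speed crosses $[R,2R]$ within the interval. Lemma 3 therefore gives
$$R\int_{|v|>2R}\rho(t)\le CR^{-2}\mathcal E(R/8).$$
Summing over dyadic shells yields $\mathcal E(2R)\le CR^{-1}\mathcal E(R/8)$. By iteration, $\mathcal E$ decays faster than any power. In particular,
$$\operatorname*{ess\,sup}_t\int\rho|v|^{4d}\le C. \tag{19}$$

**Step 2: the pressure.** At a fixed time, let $0\le\Psi\in H^1$ satisfy $|\nabla\Psi|\le N|v|$ with $N\ge1$, and suppose that $|\{b_a>\Psi\}|\le1/2$. Test (17) with $(b_a-\Psi-k)_+$ for $k>0$. Estimates (10), (16) and (19) give
$$b_a-\Psi\le CN\,|\{b_a>\Psi\}|^{1/(2d)}. \tag{20}$$
Since $\int p\,dx\le C$, we may take for $\Psi$ a large constant. This proves $p\le P$ for some $P=P(d,\Lambda)\ge1$. Taking $\Psi=0$ and using (16) gives a constant $R_1$ such that $b_a\le1$ for $|a|\ge R_1$.

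**Step 3: the velocity.** Let $|\phi|\le C_0$. For a constant $\lambda\ge16$ to be chosen, put
$$g=\lambda\phi-\frac1{1-t},\qquad w=|v|+g,\qquad E(\ell)=\iint_{w>\ell}\rho|v|^2 .$$
We use only levels $\ell\ge\lambda C_0+\lambda+R_1+4\sqrt\Lambda$. On $\{w>\ell\}$, the speed then exceeds $\lambda$, $4\sqrt\Lambda$ and $1/(1-t)$. By (13) and Lemma 3, along almost every curve,
$$\dot w\ge\tfrac\lambda4|v|^2-|\nabla p|\qquad\text{where }w>\ell .$$
Also $w\to-\infty$ as $t\to1$, because $\dot\gamma$ is continuous on $[0,1]$. Integrating the derivative of $(w-\ell)_+$ up to time one gives
$$\max\Big\{\operatorname*{ess\,sup}_t\int\rho(w-\ell)_+,\ \tfrac\lambda4E(\ell)\Big\}\le\iint_{w>\ell}\rho|\nabla p|. \tag{21}$$

For dyadic $\delta\le1$, say that $\mathsf P(\ell,\delta)$ holds if $b_a\le\delta^2$ almost everywhere on $\{|a|+g>\ell\}$, for all rational $a$. Assume this property. Taking the supremum over $a$ gives $p\le\delta^2+\frac12(\ell-w)_+^2$. If $b_a>0$ and $|a|+g>\ell+2\delta$ for some $a\in\mathbb R^d$, then
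$$\ell+2\delta-w<|a-v|<\sqrt{2p}\le\sqrt2\,\delta+(\ell-w)_+ .$$
Consequently, at such points,
$$w>\ell,\qquad p\le\delta^2,\qquad|a-v|<\sqrt2\,\delta. \tag{22}$$

*Decay of the energy.* Tile velocity space by rational cubes $A$ of side $\delta/d$, with centres $c_A$. Define
$$\zeta_A=\min\big\{1,(|c_A|+g-\ell-3\delta)_+/\delta\big\},\qquad O_A=\{B_A>0,\ \zeta_A>0\}.$$
By (22), on $O_A$ we have $w>\ell$, $B_A\le\delta^2$ and $|v-c_A|<2\delta$. In particular, these sets have bounded overlap. Moreover $|\nabla\zeta_A|\le\lambda|v|/\delta\le|v|^2/\delta$ on $O_A$. Lemma 2 with $\tau=\delta^2$ and Cauchy–Schwarz give
$$\int\zeta_A|\nabla\min(B_A,\delta^2)|\le C|c_A|^2|O_A|\le C\int_{O_A}\rho|v|^2 .$$
Where $w>\ell+5\delta$ and $v\in A$, we have $\zeta_A=1$ and $p=\min(B_A,\delta^2)$. Summing over $A$ and integrating in time gives
$$\iint_{w>\ell+5\delta}\rho|\nabla p|\le C_1E(\ell),$$
with $C_1$ independent of $\lambda$. Fix $\lambda\ge16$ so that $4C_1/\lambda\le2^{-6d-1}$. By (21),
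$$E(\ell+5\delta)\le2^{-6d-1}E(\ell),\qquad\operatorname*{ess\,sup}_t|\{p>0,\ w>\ell+6\delta\}|\le CE(\ell)/\delta. \tag{23}$$

*Decay of the pressure.* Suppose in addition that $E(\ell)\le\varepsilon_0\delta^{6d+1}$, with $\varepsilon_0$ small. For rational $a$, take
$$\Psi=P\min\big\{1,(\ell+9\delta-|a|-g)_+/\delta\big\}.$$
On $\{b_a>\Psi\}$ we have $|a|+g>\ell+8\delta$, and so $w>\ell+6\delta$ by (22). Apply (20) with $N=P\lambda/\delta$, and use (23). On $\{|a|+g>\ell+9\delta\}$ this gives
$$b_a\le C\lambda\delta^{-1}(\varepsilon_0\delta^{6d})^{1/(2d)}\le\delta^2/4,$$
provided that $\varepsilon_0=\varepsilon_0(d,\Lambda)$ is small enough.

*Iteration.* The two statements $\mathsf P(\ell,\delta)$ and $E(\ell)\le\varepsilon_0\delta^{6d+1}$ therefore pass from $(\ell,\delta)$ to $(\ell+9\delta,\delta/2)$. By Steps 1 and 2, they hold for $\delta=1$ and some $\ell_0\le C$. Hence $E(\ell_0+18)=0$, so $|v|\le C+1/(1-t)$ on $\{\rho>0\}$. Time reversal gives $|v|\le C$ there.

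**Step 4: the potential in vacuum.** By (13) and Steps 2 and 3, almost all pairs $(\gamma,\varphi_\gamma)$ are $C$-Lipschitz. Almost all of them also pass, at almost every time, through Lebesgue points of $\phi$ with value $\varphi_\gamma(t)$. Take the uniform closure of the set of such pairs, and let $Z$ be the union of the graphs of its curves. The set $Z$ is compact, and $\rho=p=0$ off $Z$. It contains $\{0,1\}\times\mathbb T$ because $\rho_0,\rho_1>0$.

Mollifying $\mathcal H\phi\le P$ gives, at Lebesgue points with $t<t'$,
$$\phi(t',x')-\phi(t,x)\le\frac{|x'-x|^2}{2(t'-t)}+P(t'-t).$$
By continuity, either point may instead be taken on one of the curves, with the value $\varphi_\gamma$. Compare two curves using a time step proportional to their distance. This shows that the values $\varphi_\gamma$ define a Lipschitz function on $Z$. Extend it to a $C_2$-Lipschitz function $\Phi$ on $\bar Q$.

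For a Lebesgue point $z=(t,x)$, put $h(z)={\rm dist}(z,Z)\le\min(t,1-t)$. Compare $z$ with a nearest curve at the times $t\pm h(z)$, using arbitrarily small steps if $h(z)=0$. After enlarging $C_2$, we get
$$|\phi(z)-\Phi(z)|\le C_2h(z).$$

With the supremum taken over Lebesgue points, define
$$\hat\phi(z)=\sup_{z'}\big[\phi(z')-(10C_2+\Lambda t)|z-z'|\big].$$
This function is $C$-Lipschitz and is at least $\Phi(z)-C_2h(z)$. The bracket is at most $\Phi(z)+C_2h(z)-8C_2|z-z'|$. Thus $\hat\phi=\Phi$ on $Z$, and off $Z$ only points with $|z-z'|\le h(z)/4$ matter.

Off $Z$, therefore, $\hat\phi$ is locally a supremum of functions $\phi(\cdot+e)-(10C_2+\Lambda t)|e|$ whose translated arguments stay off $Z$. Each satisfies $\mathcal H\le0$, because $U$ is $\Lambda$-Lipschitz. This convex inequality passes to the supremum, as one sees by first mollifying $\phi$.

On $Z$ we have $\hat\phi=\phi$ almost everywhere, so $\mathcal H\hat\phi\le p$ there by the BV property. Using (13),
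$$J(\hat\phi)\le\iint\kappa p-\int\big(\varphi_\gamma(1)-\varphi_\gamma(0)\big)\,d\Pi=-\mathcal A_* .$$
Hence $\hat\phi$ minimizes $J$.

**Step 5: general data.** Mollify $U$, choose smooth $\kappa_n\ge\kappa+1/n$ converging uniformly to $\kappa$ with the same Lipschitz bound, and replace $\rho_i$ by $\rho_i+1/n$. The resulting functionals $J_n$ have uniformly Lipschitz minimizers $\phi_n$. Up to constants and a subsequence, these converge uniformly to some $\phi$. Weak lower semicontinuity gives
$$J(\phi)\le\liminf J_n(\phi_n)\le\lim J_n(\psi)=J(\psi)$$
for every smooth $\psi$. So $\phi$ is a $C$-Lipschitz minimizer of $J$. By (2), every optimal flow has $m=\rho\nabla\phi$. ∎

### S3.4 Proof of Theorem 4

Take $\phi^*$ from Theorem 3 and an optimal flow $\mu^*$. Put $p=(\mathcal H\phi^*)_+$ and $q^*=D\phi^*-(p+U,0)$. These fields are bounded, and (2) gives (3). So $(\phi^*,q^*,\mu^*)$ is a saddle point.

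The three minimizations in an iteration have unique solutions, characterized by
$$-D^*(\nu+rX)\in\partial G(\phi),\qquad\eta+rX'\in\partial F(q),\qquad z-y-s(Y+Y')\in\partial I(\mu). \tag{24}$$
We use the energy calculation of [1]. Fix any saddle point, and let bars denote the differences between the state and $(D\phi^*,q^*,\mu^*,\mu^*)$. Monotonicity of the three subdifferentials gives
$$\langle\bar z,Y-rX\rangle+\langle\bar y,rX'-Y'\rangle-\langle\bar\nu,X+sY\rangle-\langle\bar\eta,X'+sY'\rangle\ge r(|X|^2+|X'|^2)+s(|Y|^2+|Y'|^2).$$
Expanding the updates shows that $(|\bar z|^2+|\bar y|^2)/\tau_r+(|\bar\nu|^2+|\bar\eta|^2)/\tau_s$ decreases by at least
$$(2r-\tau_rr^2-\tau_s)|X|^2+(2s-\tau_r-\tau_ss^2)|Y|^2+2(\tau_rr-\tau_ss)\langle X,Y\rangle,$$
plus the same expression in $X',Y'$. By (8), this form is positive definite. Hence the iterates are bounded and $X,Y,X',Y'\to0$ strongly.

The operator
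$$T(\phi,q,\mu)=\big(\partial G(\phi)+D^*\mu,\ \partial F(q)-\mu,\ \partial I(\mu)-D\phi+q\big)$$
is a subdifferential plus a bounded skew operator, so it is maximal monotone. Its zeros are the saddle points. By (24), $T(\phi^n,q^n,\mu^n)$ contains an element tending strongly to zero. Every weak cluster point of the states is therefore of the form $(D\phi,q,\mu,\mu)$ for a saddle point $(\phi,q,\mu)$. Opial's lemma gives weak convergence of the states, and hence of $(\phi^n,q^n,\mu^n)$. ∎
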